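# The Sharp Condition-Number Limit on Improving t-Statistic Screening When Small Coefficients Are Allowed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imori, Katayama & Wakaki screen the variables of a full-rank normal linear model by ordering their absolute t-statistics. We determine how much any other method can gain when neither sparsity nor a lower bound on the nonzero coefficients is assumed. The task is to place every variable whose coefficient is at least $\delta$ standard errors in absolute value ahead of every variable whose coefficient is zero. Let $W\to\infty$ be the expected maximum of the absolute standardized least squares errors, and let $\kappa$ be the condition number of $X'X$. The t-ordering needs $\delta\sim 2W$. We prove that, for every design, no method succeeds uniformly in the coefficients below
$$W+\sqrt{(W^2-\tfrac23\log\kappa)_+}-o(W).$$
For every polynomial growth rate of $\kappa$, we construct designs with $W\sim\sqrt{2\log p}$ on which a randomized method, using the error variance, attains this bound. We also bound the possible gain nonasymptotically by a constant times $\log(\kappa W)/W$, up to a factor of two and an additive $O(1/W)$ term in the error probability.

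AMS 2020 *subject classifications*: Primary 62C20; Secondary 62J05, 62J15.

Key words: Condition number; high-dimensional analysis; minimax lower bound; screening; variable selection.

## 1 Introduction

A regression with $p$ explanatory variables has $2^p$ submodels. When the sample size $n$ exceeds $p$, a simple remedy is to order the variables by their t-statistics in the full model and keep only the $p$ resulting nested models (Zheng & Loh, 1995). The same statistics underlie the kick-one-out methods (Bai et al., 2025). Imori, Katayama & Wakaki (2014), hereafter IKW, proved that this nested family contains the true model with probability tending to one, provided that every nonzero coefficient has a noncentrality parameter much larger than $\log p$. This is their condition (C2). They note that (C2) may fail in practice, and ask what the ordering is then worth.

Without (C2), one can still ask that all large coefficients precede all zero coefficients. The corresponding requirement in multiple testing defines the family-wise separation rate of Fromont et al. (2016). Since the t-ordering ignores the known correlations among the estimated coefficients, one may hope to improve on it.

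The sharp results known to us restrict either the dependence or the class of methods. Butucea et al. (2018) find the boundary for exact selection with independent errors. Gao & Stoev (2020) extend such boundaries to thresholding methods under dependence that leaves the size of maxima unchanged. Lehmann et al. (2005) prove optimality of stepwise tests among monotone rules. Meinshausen et al. (2011) compare single-step rules under block dependence and sparsity, and Rosset et al. (2018) optimize over all rules for exchangeable hypotheses. Gains from strong correlation are known when the signal is sparse (Wang et al., 2017; Kotekal & Gao, 2023).

In this paper we allow all methods and all full-rank designs. We find the largest possible first-order gain over the t-ordering as an explicit function of the condition number, which is the quantity in condition (C4) of IKW. For example, suppose that $W\sim\sqrt{2\log p}$ and $\kappa\le p^a$ with $0<a\le3$. The t-ordering needs the noncentrality $8\log p$. The least noncentrality that suffices for some method on some such design is asymptotically
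$$2\bigl(1+\sqrt{1-a/3}\bigr)^2\log p .$$
The lower bounds use coefficient vectors with small nonzero entries. They make no claim about the smaller parameter set on which (C2) holds.

Section 2 defines the problem, the extremal designs and the new method. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model Framework and Proposed Method

### 2.1 Linear regression model and screening

Let $y\sim N(X\beta,\sigma^2I_n)$, where $X$ is a fixed $n\times p$ matrix of rank $p$. Let $\hat\beta$ be the least squares estimator, and put
$$V=(X'X)^{-1},\qquad \theta_i=\frac{\beta_i}{\sigma\sqrt{V_{ii}}},\qquad z_i=\frac{\hat\beta_i}{\sigma\sqrt{V_{ii}}}.$$
Then $z=\theta+\xi$ with $\xi\sim N(0,R)$, where $R$ is the correlation matrix of $V$. Deleting variable $i$ from the full model increases the residual sum of squares by $\sigma^2z_i^2$. The screening of IKW therefore orders the variables by decreasing $|z_i|$. We call this the *t-ordering*.

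For $\delta>0$, an ordering is *$\delta$-correct* for $\theta$ if every $i$ with $|\theta_i|\ge\delta$ precedes every $i$ with $\theta_i=0$. If all nonzero $|\theta_i|$ are at least $\delta$, this says that the true model is an initial segment of the ordering, as in Theorem 1 of IKW.

Let $e_t(\delta)$ be the supremum over $\theta\in\mathbb R^p$ of the probability that the t-ordering is not $\delta$-correct. Let $e_*(\delta)$ be the infimum of the same supremum over all methods, which may be randomized and may use $X$ and $\sigma$. Both functions are nonincreasing. By sufficiency, we need only consider methods based on $z$. A selected model defines an ordering when its variables are put first, so lower bounds on $e_*$ also apply to selection.

The results depend on
$$M=\max_i|\xi_i|,\qquad W=\mathrm E[M],\qquad \kappa=\frac{\lambda_{\max}(X'X)}{\lambda_{\min}(X'X)},$$
and
$$K=\min\Bigl\{\tfrac23\log\kappa,\ \ \log\frac1{\lambda_{\min}(R)},\ \ 2\log\lambda_{\max}(R)\Bigr\}.$$
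Throughout, $l=\log p$, and $C$ denotes an absolute constant that may change from line to line.

### 2.2 Extremal designs and proposed method

Let $Q$ be an integer with $l^{13}\le Q\le p$, and put $d=\lceil l^8\rceil$. Take unit vectors $a_1,\dots,a_Q\in\mathbb R^d$ as in Lemma 5 of the Appendix; independent uniform vectors qualify with probability tending to one. Divide the variables into blocks of size $Q$, with a possibly shorter last block. Let $R$ be block diagonal, with entries
$$R_{ij}=(1-Q^{-2})\langle a_i,a_j\rangle+Q^{-2}1(i=j)\tag{1}$$
within each block. Take any $X$ with $X'X=nR^{-1}$. The eigenvalues of $R$ lie in $[Q^{-2},Q]$, so $\kappa\le Q^3$.

Put
$$x_1=\sqrt{2l},\qquad x_0=\sqrt{2\log(l^{13}p/Q)}\le x_1,\qquad s^2=1-Q^{-2}+l^2 .$$
The method treats each block as follows.

1. Call $x\in\mathbb R^d$ a *candidate* if $|z_i-\langle a_i,x\rangle|\le l/Q$ for at least $l^{12}$ indices of the block.
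2. Draw an independent $\tilde g\sim N(0,l^2I_d)$. Let $\hat g$ minimize $\|x+\tilde g\|$ over the candidates, with ties broken lexicographically.
3. Call the block *calibrated* if a candidate exists and $\|\hat g+\tilde g\|^2\le s^2(d+5\sqrt{dl})$.
4. Select $i$ if $|z_i|\ge x_1$, and discard it if $|z_i|<x_0$. Otherwise, discard it exactly when the block is calibrated and $|z_i-\langle a_i,\hat g\rangle|\le2$.

Step 1 is a form of list-decodable regression (Karmalkar et al., 2019), with the zero coefficients as the clean observations. The noise added in step 2 limits selection bias, as in Tian & Taylor (2018).

## 3 Limits of Screening Methods

We first record the threshold of the t-ordering.

**Proposition 1.** For every design, $e_t(\delta)\le Pr(2M\ge\delta)$. If $W\to\infty$ and $\varepsilon\in(0,1)$ is fixed, then $e_t\{(2+\varepsilon)W\}\to0$ and $e_t\{(2-\varepsilon)W\}\to1$.

The main theorem limits what any method can gain over this threshold.

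**Theorem 1.** Consider any sequence of full-rank designs with $W\to\infty$, and fix $\varepsilon\in(0,1)$. If
$$\delta\le W+\sqrt{(W^2-K)_+}-\varepsilon W,$$
then $e_*(\delta)\to1$.

In particular, the t-ordering is asymptotically minimax, including the constant, whenever $K=o(W^2)$. Control of either end of the spectrum of $R$ is enough. Thus the result also covers strongly dependent estimators for which $W$ is much smaller than $\sqrt{2\log p}$.

The next theorem shows that the whole curve is attained.

**Theorem 2.** Let $p\to\infty$ and $l^{13}\le Q\le p$, and consider the designs (1). Then $W\sim\sqrt{2l}$ and $e_t(2\sqrt{2l-2\log l})\to1$. With probability tending to one uniformly in $\theta$, the method of Section 2.2 selects no $i$ with $\theta_i=0$ and every $i$ with
$$|\theta_i|\ge\sqrt{2\log p}+\sqrt{2\log(p/Q)+26\log\log p}.$$

Each of the three terms defining $K$ is at most $2\log Q$ for these designs. Hence none of the coefficients $2/3$, $1$ and $2$ in $K$ can be reduced. Taking $Q=\lfloor p^{\min(a/3,1)}\rfloor$ gives the following.

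**Corollary 1.** Fix $a>0$ and $\varepsilon\in(0,1)$, and put $c(a)=2\{1+\sqrt{(1-a/3)_+}\}^2$. Consider sequences of designs with $p\to\infty$, $W\sim\sqrt{2\log p}$ and $\kappa\le p^a$. For every such sequence, $e_*(\delta)\to1$ if $\delta^2\le\{c(a)-\varepsilon\}\log p$. For some such sequence, $e_*(\delta)\to0$ if $\delta^2\ge\{c(a)+\varepsilon\}\log p$.

The coefficient $2/3$ has the following origin. The lower bound hides exact zeros in a fraction of about $1/Q$ of the coordinates. It can do so if $\lambda_{\min}(R)\ge Q^{-2}$, because the noise then conceals a rounding of all coefficients at scale $1/Q$. It can also do so if $\lambda_{\max}(R)\le Q$, because a random fraction of about $1/Q$ of the coordinates can then be rounded coarsely, one after another. Escaping both constructions requires a condition number of about $Q^3$.

Finally, we compare the error probabilities on a finer scale.

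**Theorem 3.** There is an absolute constant $C$ such that, for every full-rank design with $W\ge2$ and every $\delta>0$,
$$e_t(\delta+\Delta)\le2e_*(\delta)+\frac CW,\qquad\text{where}\quad \Delta=\frac CW\log\frac{W}{\lambda_{\min}(R)}\le\frac{C\log(\kappa W)}{W}.$$

Suppose that $W\to\infty$ and $\log\kappa=o(W)$. If any method is uniformly consistent at $\delta$, then the t-ordering is uniformly consistent at $\delta+o(1)$.

The order of $\Delta$ is attained. In Theorem 2, the gain is
$$2\sqrt{2l-2\log l}-x_0-x_1\ge(\log Q-17\log l)/x_1 .$$
For $l^{34}\le Q\le p$, this is at least a constant multiple of $\Delta$.

## 4 Conclusions

When (C2) is dropped, the ordering of IKW is optimal to first order as long as $\log\kappa=o(W^2)$. Beyond that range, the largest possible reduction of its threshold is $W-\sqrt{(W^2-\frac23\log\kappa)_+}$, up to $o(W)$.

Theorem 1 holds for each design, but its sharpness is a worst-case statement: a particular ill-conditioned design may allow a smaller gain. The method of Theorem 2 uses $\sigma$, and we do not claim that it runs in polynomial time or helps at moderate $p$. It depends on $y$ only through $\hat\beta$, so it remains valid when the mean of $y$ lies outside the column space of $X$, as IKW allow.

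## Appendix

We use the following standard facts. For Facts 1–3, see Ledoux & Talagrand (1991) and Nelson (1973).

*Fact 1.* A 1-Lipschitz function of a standard normal vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$, and the same holds for the lower tail. A standard normal variable $\zeta$ satisfies $Pr(|\zeta|\ge u)\le e^{-u^2/2}$. Two sets at Euclidean distance at least $2u$ cannot both have standard normal measure greater than $e^{-u^2/2}$.

*Fact 2.* We have $W\le\sqrt{2\log(2p)}$. If $m$ coordinates satisfy $\mathrm E(\xi_i-\xi_j)^2\ge u^2$ pairwise, then $u^2\log m\le CW^2$ (Sudakov). Increasing the correlations makes $\max_i\xi_i$ stochastically smaller (Slepian).

*Fact 3 (hypercontractivity).* Let $\tilde\xi=\rho\xi+\sqrt{1-\rho^2}\,\xi^\circ$, where $\xi^\circ$ is an independent copy of $\xi$. For an event $H$ determined by $\tilde\xi$ and for $\gamma>0$,
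$$\mathrm E[Pr(H\mid\xi)^{1+\gamma}]\le Pr(H)^{(1+\gamma)/(1+\rho^2\gamma)}.$$

*Fact 4 (von Bahr & Esseen, 1965).* For independent centered $Y_i$ and $\gamma\in(0,1]$, we have $\mathrm E|\sum Y_i|^{1+\gamma}\le2\sum\mathrm E|Y_i|^{1+\gamma}$.

Let $\nu$ be the distribution of the almost surely unique index at which $|\xi_i|=M$.

**Lemma 1.** Let $T$ be a set of indices with $\nu(T)>0$.

(a) For any signs $s_i$, $\ \mathrm E\max_{i\in T}s_i\xi_i\ge W-2\sqrt{2\log\{4/\nu(T)\}}$.

(b) Replacing $R$ by its principal submatrix $R_T$ does not increase $e_*(\delta)$.

*Proof.* (a) By symmetry, $\max_Ts_i\xi_i=M$ with probability $\nu(T)/2$. Define $u$ by $e^{-u^2/2}=\nu(T)/4$. By Fact 1, $\max_Ts_i\xi_i>W-u$ with probability at least $e^{-u^2/2}$. A second use of Fact 1 shows that its mean is at least $W-2u$.

(b) Given $z_T\sim N(\theta_T,R_T)$, draw $z_{T^c}$ from the conditional distribution of $\xi_{T^c}$ given $\xi_T=z_T$. Then $z\sim N(\theta,R)$ for an extension $\theta$ of $\theta_T$. Apply any method to $z$ and restrict its ordering to $T$. □

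The next lemma is a reflection argument for orderings.

**Lemma 2.** Let a vector $m$ and an ordering be functions of a random element $O$ that is independent of $\xi$. Let $v\in(0,1]$, $\eta\ge0$, $u\ge0$ and $\vartheta=m-v\xi$. Let $E_u$ be the event that some index $i$ satisfies
$$|\vartheta_i|\le\eta,\qquad |m_i|\ge\delta/2+\eta+u,\qquad |\vartheta_j|<\delta+\eta\ \text{ for all $j$ ranked at or after $i$}.$$
Then $Pr(E_u)\le e^{-u^2/(2v^2)}$, and $Pr(E_0,\,M\ge x)\le Pr(M\ge x)/2$ for all $x$.

*Proof.* Fix $O$. Let $\xi$ and $\bar\xi$ be two values for which $E_u$ holds, with indices $i$ and $\bar\imath$. By symmetry, suppose that $i$ is ranked at or after $\bar\imath$. Then $|\vartheta_i|\le\eta$ and $|\bar\vartheta_i|<\delta+\eta$, so
$$v|\xi_i+\bar\xi_i|=|2m_i-\vartheta_i-\bar\vartheta_i|>2u.$$
Each $\xi_i$ is a 1-Lipschitz linear function of the standard normal vector $R^{-1/2}\xi$. In these coordinates, $E_u$ and $-E_u$ are therefore disjoint and at distance at least $2u/v$. Both claims follow from symmetry and Fact 1. □

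We use the lemma through the following observation.

(A.1) The event $E_u$ occurs if the ordering is $\delta$-correct for $\theta$, $\|\theta-\vartheta\|_\infty\le\eta$, and some $i$ has $\theta_i=0$ and $|m_i|\ge\delta/2+\eta+u$.

We next show that a thin random set contains large errors. The use of hypercontractivity to find many near-maxima follows Chatterjee (2014); see also Ding et al. (2015). For $\rho\in(0,1)$, let $\tilde\xi$ be as in Fact 3. Let $\tilde M=\max_i|\tilde\xi_i|$, attained at the index $\tilde I$. Regressing each vector on the other gives standard normal variables $\zeta,\tilde\zeta$ such that
$$|\xi_{\tilde I}|\ge\rho\tilde M-\sqrt{1-\rho^2}\,|\zeta|,\qquad \tilde M\ge\rho M-\sqrt{1-\rho^2}\,|\tilde\zeta|.\tag{A.2}$$

**Lemma 3.** Let $H$ be an event determined by $\tilde\xi$, with $Pr(H,\tilde I=i)\le e^{-x^2/2}$ for all $i$. Put $\pi_i=Pr(H,\tilde I=i\mid\xi)$. Let $\Gamma$ be a set of indices determined by $\xi$. Let $Z$ be independent of $\xi$ and contain each index independently with probability $q$. Then, for $\gamma\in(0,1]$, the sum $\Sigma=q^{-1}\sum_{i\in Z\cap\Gamma}\pi_i$ satisfies
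$$Pr(\Sigma<1/4)\le2Pr(H^c\text{ or }\tilde I\notin\Gamma)+64q^{-\gamma}\exp\Bigl\{-\frac{\gamma(1-\rho^2)x^2}{2(1+\gamma)}\Bigr\}.$$
The assumption on $H$ holds for $H=\{\tilde M\ge x\}$.

*Proof.* Put $\pi(\Gamma)=\sum_{i\in\Gamma}\pi_i$. Markov's inequality for $1-\pi(\Gamma)$ bounds $Pr\{\pi(\Gamma)<1/2\}$ by the first term. Since $\mathrm E|q^{-1}1(i\in Z)-1|^{1+\gamma}\le2q^{-\gamma}$, Fact 4 applied conditionally on $\xi$ gives
$$\mathrm E|\Sigma-\pi(\Gamma)|^{1+\gamma}\le4q^{-\gamma}\sum_i\mathrm E\pi_i^{1+\gamma}.$$
The exponent in Fact 3 is at least $1+\gamma(1-\rho^2)/(1+\gamma)$, and $\sum_iPr(H,\tilde I=i)\le1$. Hence the last sum is at most the exponential in the statement. Markov's inequality at level $1/4$ completes the bound. The final assertion follows from Fact 1. □

The following lemma constructs a prior with many hidden exact zeros. It adapts the sequential discrete Gaussian rounding of Klein (2000) and the smoothing of discrete Gaussians by continuous noise (Regev, 2009; Peikert, 2010).

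**Lemma 4.** Let $p$ exceed an absolute constant and let $Q\ge1$. Suppose that
$$\text{(i) }\lambda_{\min}(R)\ge Q^{-2}\qquad\text{or}\qquad\text{(ii) }\lambda_{\max}(R)\le Q.$$
Then there are numbers $v\in[1-l^{-2},1]$, $q,r\in(0,1]$ and $\eta>0$ with
$$q\ge1/(Ql^6),\qquad \eta\le8/\sqrt l,\qquad \eta r/q\le l^4,$$
random vectors $\theta,z,b,\xi$, and random index sets $F\subset Z\subset S$, with the following properties.

(a) The distribution of $(\theta,z)$ is within $1/p$ in total variation of one under which $z\mid\theta\sim N(\theta,R)$.

(b) $\xi\sim N(0,R)$, and $\xi$, $S$ and $(b,z)$ are mutually independent.

(c) $(S,Z,F)$ is independent of $\xi$. The set $S$ contains each index independently with probability $r$, and $Z$ does so with probability $q$. Moreover, $\mathrm E\nu(F)\le2q/l$, and $F$ is empty in case (i).

(d) Put $m=b+v^2(z-b)$ and $\vartheta=m-v\xi$. With probability at least $1-C/p$, we have $\|\theta-\vartheta\|_\infty\le\eta$ and $\theta_i=0$ for all $i\in Z\setminus F$.

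*Proof.* Write $R=AA'$, where $A$ is square with unit rows $a_i$.

*Rounding directions.* We choose sets $S_0\subset S$, a constant $t\in(0,1]$ and vectors $f_i$ for $i\in S_0$ such that
$$\begin{gathered}\langle a_i,f_i\rangle=t,\qquad \langle a_j,f_i\rangle=0\quad(j\in S_0,\ j<i),\\ P:=\sum_{i\in S_0}f_if_i'\preceq I,\qquad \sum_{i\in S_0}\langle a_j,f_i\rangle^2\le4t^2\quad\text{for all }j.\end{gathered}\tag{A.3}$$
In case (i), take $r=1$, $t=1/Q$ and $S_0=S=\{1,\dots,p\}$. Let $f_i$ be $t$ times the $i$th column of $A^{-1}$. Then $P=t^2(A'A)^{-1}$, and (A.3) holds.

In case (ii), number the indices so that $\nu_1\ge\nu_2\ge\cdots$. Take $r=1/(Ql)$ and $t=1/2$, and draw $S$. Apply Gram–Schmidt to $(a_i)_{i\in S}$ to obtain orthonormal vectors $(e_i)_{i\in S}$. For every $i$, put $\omega_i=\sum_{j\in S,\,j<i}\langle a_i,e_j\rangle^2$. Let $S_0=\{i\in S:\omega_i\le3/4\}$ and $f_i=e_i/(2\langle a_i,e_i\rangle)$. Since $\langle a_i,e_i\rangle\ge1/2$ on $S_0$, (A.3) holds. Furthermore,
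$$\sum_i\nu_i\omega_i=\sum_{j\in S}\sum_{i>j}\nu_i\langle a_i,e_j\rangle^2\le Q\,\nu(S).$$
The right side has mean $1/l$, and $\omega_i$ is independent of $\{i\in S\}$. By Markov's inequality,
$$\mathrm E\nu(S\setminus S_0)\le2r/l.\tag{A.4}$$

*The prior.* Put $\tau=1/l$, and choose $B\in[l^2,2l^2]$ to be a multiple of $\tau^2t$. Given $S$, draw independently
$$b\text{ uniform on }[-B,B]^p,\qquad h_0\sim N(0,l^2I-\tau^2P),\qquad g_0\sim N(0,I-\tau^2P).$$
Sums involving the $f_i$ run over $S_0$. For $i\in S_0$ in increasing order, put $c_i=b_i+\langle a_i,h_0+\sum_{j<i}\psi_jf_j\rangle$. Draw $\psi_i$ from the coset $\tau^2\mathbb Z-c_i/t$ with weights proportional to $\phi_\tau$, the $N(0,\tau^2)$ density. Let $Y_i$ be $\psi_i$ plus an independent $N(0,\tau^2)$ variable. Set
$$\theta=b+A\Bigl(h_0+\sum\psi_if_i\Bigr),\qquad z=b+A\Bigl(h_0+g_0+\sum Y_if_i\Bigr).$$
Then $z\mid\theta\sim N(\theta,R)$. By (A.3), $\theta_i=c_i+t\psi_i\in\tau^2t\mathbb Z$ for $i\in S_0$.

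Poisson summation gives, uniformly in $x$ and in $w\ge\tau/\sqrt2$,
$$\tau^2\sum_{k\in\mathbb Z}\phi_w(x+k\tau^2)=1+O(e^{-\pi^2l^2}).$$
Also, $\phi_\tau(\psi)\phi_\tau(y-\psi)=\phi_{\sqrt2\tau}(y)\phi_{\tau/\sqrt2}(\psi-y/2)$. Hence, given the past, the density of $Y_i$ is within a factor $1\pm p^{-2}$ of $\phi_{\sqrt2\tau}$. Completing the square shows in the same way that $\mathrm E[e^{x\psi_i}\mid\text{past}]\le(1+p^{-2})e^{\tau^2x^2/2}$. By (A.3) and Chernoff's bound,
$$Pr\Bigl(\bigl\|A\textstyle\sum\psi_if_i\bigr\|_\infty>4t/\sqrt l\Bigr)\le C/p.\tag{A.5}$$

*The modified distribution.* Change step $i$ as follows. First put $Y_i=\tau(\zeta_i+\tilde\zeta_i)$, with fresh standard normal variables. Then draw $\psi_i$ from its original conditional distribution given $Y_i$ and the coset, using a fresh uniform seed. The total change is at most $1/p$ in total variation. This gives (a), and (A.5) remains true. We work with this distribution from now on.

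Put $h=h_0+\tau\sum\zeta_if_i$ and $g=g_0+\tau\sum\tilde\zeta_if_i$. Given $(S,b)$, these vectors are independent, with distributions $N(0,l^2I)$ and $N(0,I)$. Moreover, $z=b+A(h+g)$. Define
$$v^2=\frac{l^2}{1+l^2},\qquad v\xi=A\{v^2(h+g)-h\}.$$
The vector in braces has covariance $v^2I$ and is uncorrelated with $h+g$. This proves (b), and shows that $\vartheta=b+Ah$.

The bound (A.5) also holds with $\tau\zeta_i$ in place of $\psi_i$. Thus, with probability at least $1-C/p$,
$$\|\theta-\vartheta\|_\infty\le\eta:=8t/\sqrt l\qquad\text{and}\qquad\|Ah\|_\infty\le2l^{3/2}.$$
On this event, $\|\theta\|_\infty<2B$.

*The zeros.* Put $i\in S_0$ in $Z$ if $\theta_i\in2B\mathbb Z$. Put each $i\in S\setminus S_0$ in $Z$ by an independent coin with success probability $\tau^2t/(2B)$. Let $F=Z\setminus S_0$. Then (d) holds.

Now fix $i\in S_0$, and condition on $S$, all normal variables, all seeds and the $b_j$ with $j<i$. Then $\psi_i$ is a function of $b_i$ with period $\tau^2t$. Increasing $b_i$ by one period increases $\theta_i$ by one period. Hence $\theta_i\in2B\mathbb Z$ with conditional probability exactly $\tau^2t/(2B)$.

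Therefore, given $S$ and the normal variables, $Z$ is an independent thinning of $S$ at this rate. With $q=r\tau^2t/(2B)$, property (c) follows from (b) and (A.4). The numerical bounds follow from the definitions. □

When Lemma 4 is applied to a method, $O$ denotes $(b,z)$ together with the method's independent random seed. By (a), the maximal error probability of the method is at least
$$Pr(\text{its ordering is not $\delta$-correct for }\theta)-1/p .$$

### A.1 Proof of Proposition 1

If $2M<\delta$, then $|z_i|<\delta/2$ when $\theta_i=0$, and $|z_i|>\delta/2$ when $|\theta_i|\ge\delta$. This and Fact 1 prove the first two claims.

For the last claim, note that $\max_i\nu_i\le Pr(M<W/2)+e^{-W^2/8}\to0$. We can therefore split the indices into two sets, each of $\nu$-measure at least $1/3$. Put $\theta_i=0$ on the first and $\theta_i=(2-\varepsilon)W$ on the second. By Lemma 1(a) and Fact 1, some index of the first set has $z_i=\{1+o_p(1)\}W$, and some index of the second has $z_i=\{1-\varepsilon+o_p(1)\}W$. □

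### A.2 Proof of Theorem 1

Fix a sequence of methods. It suffices to prove the claim along a further subsequence of any given subsequence. We may thus assume that $K/W^2\to\alpha\in[0,\infty]$.

*Step 1: the case $\alpha\ge1$.* Let $w=\mathrm E\max_i\xi_i$. Lemma 1(a) gives $w\ge W-C$, so $D=w-\delta\to\infty$. Put $\eta=D/6$.

Draw $h\sim N(0,R)$ and let $I$ maximize $h_i$. With $R_I$ denoting column $I$ of $R$, define
$$\vartheta=w\mathbf 1-h,\qquad U=\vartheta_I,\qquad\theta=\vartheta-UR_I .$$
Then $\theta_I=0$, $\|\theta-\vartheta\|_\infty\le|U|$, and $Pr(|U|>\eta)\le2e^{-\eta^2/2}$.

Given $h$, let $B_h$ be the event that the ordering is $\delta$-correct for $\theta$ and $z_I\ge-\eta$. Since $(\theta-\vartheta)'R^{-1}(\theta-\vartheta)=U^2$, the Cauchy–Schwarz inequality gives
$$Pr_\theta(B_h)\le e^{U^2/2}Pr_\vartheta(B_h)^{1/2}.$$
When $z\mid h\sim N(\vartheta,R)$, put $m=(w\mathbf 1+z)/2$. Then $m-\vartheta\sim N(0,R/2)$ is independent of $z$. On $B_h$ we have $m_I\ge\delta/2+\eta+D/4$. By (A.1) and Lemma 2 with $v^2=1/2$,
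$$\mathrm E[Pr_\vartheta(B_h)1(|U|\le\eta)]\le e^{-D^2/16}.$$
Under $\theta$, the event $z_I<-\eta$ has probability at most $e^{-\eta^2/2}$. The average probability of a $\delta$-correct ordering under $\theta$ is therefore at most
$$3e^{-D^2/72}+e^{D^2/72-D^2/32}\to0 .$$

*Step 2: reduction to Lemma 4.* Assume now that $\alpha<1$, and put $Q=e^{K/2}$. If $K$ equals its second or third term, then (i) or (ii) of Lemma 4 holds.

Otherwise $\kappa=Q^3$. Scale $V$ so that its eigenvalues lie in $[1,Q^3]$, and let $T=\{i:V_{ii}\le Q^2\}$. Then
$$R_T\succeq Q^{-2}I,\qquad R_{T^c}\preceq QI .$$
One of $T$ and $T^c$ has $\nu$-measure at least $1/2$. By Lemma 1, we may restrict the problem to that set, which changes $W$ by $O(1)$. After any such restriction, $p$, $l$, $W$ and $\nu$ refer to the new matrix. We now have (i) or (ii), and
$$2\log Q=\{\alpha+o(1)\}W^2,\qquad\delta\le\{1+\sqrt{1-\alpha}-\varepsilon+o(1)\}W.\tag{A.6}$$

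We also have $\log l=O(W^2)$. In case (i), Fact 2 gives $l\le CQ^2W^2$. In case (ii), $\sum_jR_{ij}^2\le Q$ for each $i$. A greedy choice then gives at least $p/(4Q)$ indices with pairwise correlations below $1/2$, and Fact 2 gives $l=O(W^2)$.

*Step 3: reduction of the dimension.* Let $T=\{i:\nu_i\ge e^{-W^4}\}$, and suppose first that $\nu(T)\to0$. Use Lemma 4, for which $\log(1/q)=O(W^2)$. Apply Lemma 3 with
$$H=\{\tilde I\notin T\},\quad x^2=2W^4,\quad1-\rho^2=1/W,\quad\gamma=1,\quad\Gamma=\{i:|\xi_i|\ge(1-\varepsilon/4)W\}.$$
By (A.2), $Pr(\Sigma\ge1/4)\to1$. Since $\mathrm E\pi_i\le\nu_i$, Lemma 4(c) gives, for any choice of $H$ and $\rho$,
$$\mathrm E\Bigl[q^{-1}\sum_{i\in F}\pi_i\Bigr]\le2/l\to0.\tag{A.7}$$
Hence, with probability tending to one, some $i\in(Z\cap\Gamma)\setminus F$ has $\theta_i=0$ and
$$|m_i|\ge v|\xi_i|-\eta\ge(1-\varepsilon/3)W .$$
By (A.6), (A.1) and Lemma 2 with $u=\varepsilon W/7$, the probability of a $\delta$-correct ordering tends to zero.

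Otherwise, $\nu(T)$ stays away from zero along a subsequence, and we restrict the problem to $T$. This preserves (A.6) and the condition (i) or (ii). Since $|T|\le e^{W^4}$, we may assume from now on that $\log l=O(\log W)$.

*Step 4: a zero coefficient is ranked early.* Choose a constant $\rho>0$ with
$$\sqrt{1-\alpha}-\varepsilon/4<\rho<\sqrt{1-\alpha}.$$
Then choose a constant $\gamma\in(0,\min\{\varepsilon/8,\rho/2\})$ such that $(1-\rho^2)(1-\gamma)^2/(1+\gamma)>\alpha$. Use Lemma 4, for which now $2\log(1/q)\le\{\alpha+o(1)\}W^2$. Apply Lemma 3 with
$$x=(1-\gamma)W,\qquad H=\{\tilde M\ge x\},\qquad\Gamma=\{i:|\xi_i|\ge(\rho-\gamma)W\}.$$
By (A.2) and the choice of $\gamma$, we obtain $Pr(\Sigma\ge1/4)\to1$.

List $J=\{i:|m_i|\ge(\rho-2\gamma)W\}$ in the order given by the method. Let $J_1$ be its longest final segment with $\nu(J_1)\le l^{-5}$. Both sets are functions of $O$. Given $\tilde\xi$, the variable $\xi_i$ is normal with variance $1-\rho^2$. Lemma 4(b) therefore gives
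$$\begin{aligned}\mathrm E\Bigl[q^{-1}\sum_{i\in J_1\cap S}\pi_i1(|\vartheta_i|\le\eta)\Bigm|O\Bigr]&\le\frac rq\sum_{i\in J_1}Pr(\tilde I=i,\ |m_i-v\xi_i|\le\eta\mid O)\\&\le\frac{r\eta\,\nu(J_1)}{qv\sqrt{1-\rho^2}}=O(1/l).\end{aligned}\tag{A.8}$$
On the event in Lemma 4(d), each $i\in(Z\cap\Gamma)\setminus F$ has $\theta_i=0$ and $|\vartheta_i|\le\eta$, and so belongs to $J\cap S$. By (A.7) and (A.8), the indices in $F$ or $J_1$ contribute $o_p(1)$ to $\Sigma$. Thus, with probability tending to one, some $i\in J\setminus J_1$ has $\theta_i=0$.

*Step 5: a large coefficient is ranked late.* If $J_1\ne J$, let $J_2$ consist of $J_1$ and the last element of $J\setminus J_1$. Then $\nu(J_2)>l^{-5}$. Apply Lemma 1(a) and Fact 1 conditionally on $O$, recalling that $\log l=O(\log W)$. With probability tending to one, some $j\in J_2$ has $-\mathrm{sign}(m_j)\xi_j\ge(1-\gamma)W$. For this index and large $W$,
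$$|\theta_j|\ge(\rho-2\gamma)W+v(1-\gamma)W-\eta\ge(1+\rho-4\gamma)W\ge\delta .$$
The index $i$ of Step 4 is ranked no later than $j$. It differs from $j$ because $\theta_i=0$. Hence the ordering is not $\delta$-correct. □

### A.3 Proof of Theorem 2

Put $t=l/Q$, $k=\lceil l\rceil$ and $k_0=\lfloor d/(8l)\rfloor$.

**Lemma 5.** Independent uniform unit vectors $a_1,\dots,a_Q\in\mathbb R^d$ have the following properties with probability tending to one.

(a) $|\langle a_i,a_j\rangle|\le l^{-3}$ for $i\ne j$.

(b) If $\|c\|^2<k_0/4$, then fewer than $k_0$ indices satisfy $|\langle a_i,c\rangle|\ge1$.

(c) For $x\in\mathbb R^Q$, let $\mathcal U(x)$ be the set of $u$ with $\|u\|\le Q$ such that $|x_i-\langle a_i,u\rangle|\le t$ for at least $l^{12}$ indices. For every $x$, there are at most $p^k$ linear subspaces of dimension at most $k$ such that each point of $\mathcal U(x)$ is within distance 1 of one of them.

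*Proof.* We have $\mathrm Ee^{\langle x,a_i\rangle}\le e^{\|x\|^2/(2d)}$. Chernoff's bound and a union bound give (a).

For (b), let $Y$ be a signed sum of $k_0$ distinct $a_i$. Integrating the same inequality against a normal vector gives $\mathrm E\exp\{d\|Y\|^2/(4k_0)\}\le2^{d/2}$. Hence $Pr(\|Y\|^2>4k_0)\le e^{-d/2}$. There are at most $(2Q)^{k_0}\le e^{d/4}$ such sums, so with probability tending to one they all have norm at most $2\sqrt{k_0}$. If $k_0$ indices then had $|\langle a_i,c\rangle|\ge1$, a choice of signs would give $k_0\le2\sqrt{k_0}\|c\|$. This proves (b).

For (c), call a sequence in the ball of radius $Q$ *spread* if each term is at distance at least 1 from the affine hull of any $k$ or fewer earlier terms. Subsequences of spread sequences are spread. Call $i$ *crowded* if, for some $k+1$ terms $u$, the values $\langle a_i,u\rangle$ lie in an interval of length $2t$. We first show that, with probability tending to one,

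(A.9) every spread sequence of length $D\le D_0:=1/(100t\sqrt d)$ has at most $3Ddl$ crowded indices.

Let $u_0,\dots,u_k$ be spread, and write $a_i=G/\|G\|$ with $G$ standard normal. The successive conditional variances of $\langle G,u_j-u_0\rangle$, $1\le j\le k$, are at least 1. Also, $\|G\|$ is independent of $a_i$ and is at most $2\sqrt d$ with probability at least $1/2$. Therefore
$$Pr(|\langle a_i,u_j-u_0\rangle|\le4t\text{ for all }j)\le2(8t\sqrt d)^k .$$
For a fixed spread sequence of length $D\le D_0$, let $Y$ count the indices that are crowded when $2t$ is replaced by $4t$. Then $Y$ is binomial with mean at most
$$2QD^{k+1}(8t\sqrt d)^k\le2Q^2(0.08)^k\le2p^{-1/2}.$$
Thus $\mathrm Ee^Y\le2$ and $Pr(Y>3Ddl)\le2p^{-3Dd}$.

A volume bound provides at most $(1+2Q/t)^{Dd}\le p^{2Dd}$ spread sequences that approximate every spread sequence of length $D$ termwise within $t$. An index crowded for a sequence is counted by $Y$ for its approximation. A union bound over these sequences and over $D$ proves (A.9).

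Assume (A.9), and suppose that $\mathcal U(x)$ contains a spread sequence of length $Q$. Let $f_i$ be the fraction of its terms $u$ with $|x_i-\langle a_i,u\rangle|\le t$. Then $\sum_if_i\ge l^{12}$. Since $\sum_{m\le Q}1/m\le2l$, there is an $m$ for which the $m$th largest value $f$ of the $f_i$ satisfies $mf\ge l^{11}/2$. Put $D=\lceil4k/f\rceil$, so that
$$D\le5k/f\le10kQ/l^{11}\le D_0.$$

Choose a subsequence of length $D$ uniformly at random. For each of the $m$ indices, the number of agreeing terms is hypergeometric, with mean at least $4k$ and variance at most its mean. By Chebyshev's inequality, the index is crowded with probability at least $1/2$. Hence (A.9) gives $m/2\le3Ddl$, and so
$$l^{11}/2\le mf\le30kdl=O(l^{10}),$$
which is a contradiction.

If $\mathcal U(x)$ is nonempty, it therefore contains a spread sequence of fewer than $Q$ terms that cannot be extended. The linear spans of its subsets of size at most $k$ satisfy (c). □

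Fix vectors with these three properties.

*The t-ordering.* All off-diagonal correlations are at most $l^{-3}$. By Fact 2, the maximum of $\xi_i$ over any set of at least $p/3$ indices stochastically dominates
$$l^{-3/2}\zeta_0+\sqrt{1-l^{-3}}\max_{1\le i\le p/3}\zeta_i=\sqrt{2l}-\frac{\log l+O_p(1)}{2\sqrt{2l}},$$
where the $\zeta_i$ are independent standard normal variables. This exceeds $x_2=\sqrt{2l-2\log l}$ with probability tending to one. Hence $W\sim\sqrt{2l}$. A union bound with Mills' inequality gives $Pr(M<x_1)\to1$.

Put $\theta_i=0$ on half of the indices and $\theta_i=2x_2$ on the others. With probability tending to one, some zero coefficient has $z_i>x_2$ and some nonzero coefficient has $0<z_i<x_2$. Thus $e_t(2x_2)\to1$.

*The proposed method.* Fix $\theta$; none of the probability bounds below depends on it. In each block, write $\xi_i=\langle a_i,g\rangle+e_i$, where $g\sim N(0,(1-Q^{-2})I_d)$ and the $e_i\sim N(0,Q^{-2})$ are independent. Put $w=g+\tilde g\sim N(0,s^2I_d)$ and $c=\hat g-g$.

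Whether $g+u$ is a candidate depends only on $u$ and $\theta+e$. The vector $c$ minimizes $\|u+w\|$ over such $u$. Therefore both $c$ and the calibration of the block are determined by $(e,w)$.

Apply Lemma 5(c) to $x=\theta+e$, padded with zeros if the block is short. Its subspaces $L$ depend only on $\theta+e$, which is independent of $w$. There are at most $p^{k+1}$ of them over all blocks. By Fact 1 and union bounds, with probability tending to one, the following hold for all blocks, indices and subspaces, where $P_L$ is the projection on $L$:
$$\begin{gathered}M<x_1,\qquad|e_i|\le t,\qquad|\langle a_i,w\rangle|\le2s\sqrt l,\\ \bigl|\|w\|^2-s^2d\bigr|\le5s^2\sqrt{dl},\qquad\|P_Lw\|\le3sl.\end{gathered}\tag{A.10}$$

Assume (A.10), and consider a calibrated block. Then $\|c\|\le\|c+w\|+\|w\|\le3s\sqrt d\le Q$, so $c$ is within distance 1 of some $L$. It follows that
$$\|c\|^2=\|c+w\|^2-\|w\|^2-2\langle c,w\rangle\le10s^2\sqrt{dl}+6sl\|c\|+2\|w\|.$$
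Thus $\|c\|^2=O(l^{13/2})$, which is less than $k_0/4$ for large $p$.

Call $i$ *exposed* in either of two cases:

- $\theta_i=0$, and its block has fewer than $l^{12}$ zero coefficients;
- its block is calibrated, and $|\langle a_i,c\rangle|\ge1$.

The exposed set is determined by the variables $(e,w)$. By Lemma 5(b), on (A.10) it has at most $(2p/Q)(l^{12}+k_0)\le4l^{12}p/Q$ elements.

Write $g=(1-Q^{-2})s^{-2}w+g^\circ$. The vector $g^\circ$ is centered normal, has covariance at most $I_d$, and is independent of $(e,w)$. On (A.10), we have $|\xi_i-\langle a_i,g^\circ\rangle|\le3/\sqrt l$. Conditioning on the variables $(e,w)$ of all blocks gives
$$Pr\{\text{(A.10) holds and some exposed $i$ has }|\xi_i|\ge x_0\}\le\frac{4l^{12}p}{Q}e^{-(x_0-3/\sqrt l)^2/2}\le\frac Cl .$$

Outside this event and on (A.10), all required decisions are right.

- If $\theta_i=0$ and $i$ is exposed, then $|z_i|<x_0$, and $i$ is discarded.
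- If $\theta_i=0$ and $i$ is not exposed, then $g$ is a candidate, so the block is calibrated. We have $|z_i|<x_1$ and $|z_i-\langle a_i,\hat g\rangle|=|e_i-\langle a_i,c\rangle|\le2$. Hence $i$ is discarded.
- If $|\theta_i|\ge x_0+x_1$ and $i$ is exposed, then $|z_i|>x_1$, and $i$ is selected.
- If $|\theta_i|\ge x_0+x_1$ and $i$ is not exposed, then $|z_i|>x_0$. If the block is calibrated, then also $|z_i-\langle a_i,\hat g\rangle|\ge|\theta_i|-2>2$. Hence $i$ is selected. □

### A.4 Proof of Theorem 3

Put $\lambda=\lambda_{\min}(R)$, and note that $\lambda\ge\lambda_{\min}(V)/\max_iV_{ii}\ge1/\kappa$. By enlarging $C$, we may assume that $W$, and hence $p$, is large.

Use case (i) of Lemma 4 with $Q=\lambda^{-1/2}$. Fact 2 gives $W^2/4\le l\le CW^2/\lambda$. Therefore
$$\Lambda:=\log(W/q)\le C\log(W/\lambda),\qquad\eta\le16/W,\qquad1-v\le16/W^4 .$$
If $16\Lambda\ge W^2$, a sufficiently large constant in $\Delta$ gives $\Delta\ge4W$. Then $e_t(\delta+\Delta)\le Pr(M\ge2W)\le1/W$, and the claim holds.

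Otherwise, put $1-\rho^2=16\Lambda/W^2$. With probability at least $1-C/W$, we have $M\le2W$ and $|\zeta|,|\tilde\zeta|\le\sqrt{2\Lambda}$ in (A.2). In that case,
$$|\xi_{\tilde I}|\ge\rho^2M-2\sqrt{2\Lambda(1-\rho^2)}\ge M-44\Lambda/W .$$
Apply Lemma 3 with $\gamma=1$, $x=W/2$, $H=\{\tilde M\ge x\}$ and $\Gamma=\{i:|\xi_i|\ge M-44\Lambda/W\}$. Its first term is at most $C/W$, and its second equals $64/W$.

Since $F$ is empty, outside an event of probability $C/W$ we have $\|\theta-\vartheta\|_\infty\le\eta$, and some $i$ satisfies $\theta_i=0$ and
$$|m_i|\ge v(M-44\Lambda/W)-\eta\ge M-\Delta/2+\eta .$$
The last inequality holds when the constant in $\Delta$ is large enough. If also $2M\ge\delta+\Delta$ and the ordering is $\delta$-correct, then (A.1) shows that $E_0$ occurs. The second part of Lemma 2 and Proposition 1 now give
$$e_*(\delta)\ge\tfrac12Pr(2M\ge\delta+\Delta)-C/W\ge\tfrac12e_t(\delta+\Delta)-C/W .$$
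□
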